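# The Exact Additivity Loss of Markov Blankets and Markov Boundaries of Multiple Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov blankets (Mbs) are additive if merging the Mbs of several targets and deleting the targets gives an Mb of the whole target set. Liu and Liu (2018) stated that Mbs and Markov boundaries (MBs) are additive under a local intersection assumption. In this paper, we determine exactly how much information the merged set can lose. First, we show that their statement fails for three or more targets, and replace its hypothesis by a best possible condition on pairs: every directed cycle of the blanket digraph should contain two targets that are never information equivalent. Second, we prove our main theorem. For every digraph, every set of such pairs and all alphabet sizes, the worst-case loss is the logarithm of the size of a largest code of an explicit kind. Additivity is the case of a one-word code, and with no assumption the loss is given by the guessing number of the digraph. Finally, we prove a sharp bound for approximate Mbs, in which the individual errors simply add up.

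**Keywords:** Markov blanket, Markov boundary, additivity, intersection property, guessing number

## 1. Introduction

A Markov blanket (Mb) of a target is a set of variables that makes all other variables irrelevant to it, and a Markov boundary (MB) is a minimal Mb (Pearl, 1988). These notions underlie much of feature selection and of local learning in Bayesian networks (BNs). Most discovery algorithms handle one target at a time. For a target set $T=\{T_1,\dots,T_k\}$ with individual Mbs $M_1,\dots,M_k$, the natural candidate is therefore $N=(\bigcup_i M_i)\setminus T$.

The additivity theorem of Liu and Liu (2018, Theorems 2 and 3) asserts that $N$ is an Mb of $T$ under a local intersection assumption, and that it is the unique MB if the $M_i$ are unique MBs. Two questions remain. How much of the intersection property is really needed? When less is available, how much information about $T$ can $N$ miss? We answer both with one formula:
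$$\sup\ \mathbb I(T;V\setminus N\setminus T\mid N)=\log\alpha(\mathbb D,\mathcal R,\mathbf q).$$
Here $V$ is the set of all variables, the digraph $\mathbb D$ records which targets lie in which Mbs, $\mathcal R$ lists the pairs of targets for which intersection is assumed, and $\mathbf q$ lists the alphabet sizes of the targets. The integer $\alpha$ is the size of a largest code, and does not depend on the number of other variables.

In the literature, failures of intersection have been studied from several sides. Statnikov et al. (2013) and Wang and Wang (2017) treated nonunique MBs of one target, and Wu et al. (2020) studied variables shared by the MBs of several labels. Fink (2011) and Peters (2015) described when a single instance of intersection can fail; Boege (2025) surveys this subject and gives further sufficient conditions. Matúš (1992) characterized the undirected graphs on which the Markov properties coincide without positivity.

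The closest quantitative work known to us is that of Rauh and Ay (2014). They bounded the number of input states that an output can distinguish if it is robust to knockouts of inputs, and related this number to error-detecting codes. Their model imposes no independence structure among the inputs, which in our setting corresponds to a complete digraph. For approximate statements, Kenig and Suciu (2022) bounded the error in implications that hold for all distributions, while Kenig (2023) showed that intersection admits no such bound. Guessing numbers were introduced by Riis (2007) for network coding. To our knowledge, they have not been connected with Mbs before.

Section 2 gives preliminaries and motivations, including a counterexample to the published statement. Subsection 3.1 gives the new additivity theorem, Subsection 3.2 the exact loss, and Subsection 3.3 the bound for approximate Mbs. Section 4 concludes. The proofs are in Appendix A.

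## 2. Preliminaries and Motivations

Throughout, $V$ is a finite set of finite-valued variables with distribution $\mathbb P$, and logarithms are to base 2. The letters $a,b,u,v,x$ denote single variables. We abbreviate $Y\cup\{a\}$ to $Y+a$ and $Y\setminus\{a\}$ to $Y-a$. Entropy and mutual information are written $\mathbb H$ and $\mathbb I$.

### 2.1 Preliminaries

Conditional independence (CI) is written $X\perp Y\mid Z$. We freely use symmetry, decomposition, weak union and contraction, which hold for every distribution (Pearl, 1988). A set $M\subseteq V\setminus X$ is an Mb of $X$ if $X\perp V\setminus M\setminus X\mid M$.

Given $M_i\subseteq V-T_i$ for $i=1,\dots,k$, put
$$B_i=M_i\cap T,\qquad N=\Big(\bigcup_i M_i\Big)\setminus T,\qquad W=V\setminus N\setminus T .$$
We call $\mathbb I(T;W\mid N)$ the *additivity loss*. It is the increase in optimal logarithmic loss when $T$ is predicted from $N$ instead of $V\setminus T$. It vanishes exactly when $N$ is an Mb of $T$. The *blanket digraph* $\mathbb D$ has vertex set $T$ and an arc $T_j\to T_i$ whenever $T_j\in B_i$.

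Disjoint sets $A_1,A_2$ are *information equivalent* with respect to $X$ given $Y$ if each of them is dependent on $X$ given $Y$, while $X\perp A_1\mid Y\cup A_2$ and $X\perp A_2\mid Y\cup A_1$. The *local intersection* assumption of Liu and Liu (2018, Definition 2) for $T$ has two parts.

- Type I: no disjoint $A_1,A_2\subseteq T$ are information equivalent with respect to $X$ given $Y$, for disjoint $X,Y\subseteq V\setminus T$.
- Type II: there are no disjoint $A_1,A_2,Y\subseteq V\setminus T$ with $A_1,A_2$ information equivalent with respect to $T$ given $Y$.

We need only the type-I condition for a set of two variables. By contraction, it has the following equivalent form.

**Definition 1 (Regular Pair)** *A pair $\{a,b\}$ of targets is regular if, for all disjoint $X,Y\subseteq V\setminus\{a,b\}$,*
$$X\perp a\mid Y+b\ \text{ and }\ X\perp b\mid Y+a\quad\Longrightarrow\quad X\perp\{a,b\}\mid Y.\tag{1}$$

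The next lemma collects elementary rules. Part (ii) is close to Remark 1 of Liu and Liu (2018).

**Lemma 1** *The following statements hold.*

(i) *If $Y$ is an Mb of $X$, so is every superset of $Y$ disjoint from $X$.*

(ii) *Let $X_1,X_2,Y$ be disjoint. If $Y$ is an Mb of $X_1$ and $Y\cup X_1$ is an Mb of $X_2$, then $Y$ is an Mb of $X_2$ and of $X_1\cup X_2$. In particular, a common Mb of disjoint sets is an Mb of their union.*

(iii) *Let $\{a,b\}$ be a regular pair disjoint from $X\cup Y$. If $Y+a$ and $Y+b$ are Mbs of $X$, so is $Y$.*

Finally, a set $C\subseteq\{0,\dots,q-1\}^k$ is a *storage code* on $\mathbb D$ if, for each $i$, words of $C$ that agree on $B_i$ also agree on $T_i$ (Mazumdar, 2015). The *guessing number* $\operatorname{gn}(\mathbb D,q)$ is the maximum of $\log_q|C|$ over storage codes. The *asymptotic guessing number* is $\operatorname{gn}(\mathbb D)=\sup_{q\ge2}\operatorname{gn}(\mathbb D,q)$ (Riis, 2007; Baber et al., 2014).

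### 2.2 Motivations

The first motivation is that local intersection for $T$ does not give additivity when $k\ge3$.

**Example 1** Let $k\ge3$, $q\ge2$ and $0<\delta<1$. Let $T$ be uniform on the vectors in $\mathbb Z_q^k$ with sum zero. Let $x$ be a copy of $T$ that is independently replaced by an erasure symbol with probability $\delta$, and put $V=T+x$. This is a BN in which $T_1,\dots,T_{k-1}$ are the parents of $T_k$ and all targets are parents of $x$.

The type-II condition holds because only one variable lies outside $T$. For type I, only $X=\{x\}$, $Y=\emptyset$ needs checking. For disjoint nonempty $A_1,A_2\subseteq T$,
$$\mathbb I(x;A_1\mid A_2)=(1-\delta)\,\mathbb H(A_1\mid A_2).$$
Any $k-1$ targets are independent, so this vanishes only if $|A_2|=k-1$. Information equivalence would thus need two disjoint sets of $k-1$ targets, which is impossible. Hence $T$ satisfies local intersection.

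Each $T_i$ is a function of $T-T_i$, so its Mbs are exactly the sets that determine it. Because of the erasures, every such set contains $T-T_i$. Thus $M_i=T-T_i$ is the unique MB of $T_i$, and $N=\emptyset$. Yet the loss is $(1-\delta)(k-1)\log q>0$. ■

The example contradicts part (ii) of both Theorem 2 and Theorem 3 of Liu and Liu (2018). Their induction uses local intersection for proper subsets of $T$, which does not follow from the assumption on $T$. Their statements for two target sets are unaffected. The obvious repair is to assume local intersection for every subset of $T$, but much less will suffice.

The second motivation is that functional relations among targets often violate intersection, and one then wants to know what using $N$ can cost. The third is that Mbs learned from data are only approximate.

## 3. Additivity and Its Loss for Multiple Variables

In Subsections 3.1 and 3.2, $M_i$ is an Mb of $T_i$, and $\mathcal R$ is a set of regular pairs. It need not contain all regular pairs, so $\mathcal R=\emptyset$ is always allowed.

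### 3.1 Additivity under Pairwise Conditions

The following notions make sense for any digraph, possibly with loops, and any set $\mathcal R$ of pairs of vertices.

**Definition 2 (Admissible Set)**

- *A vertex set is supported if each of its members has an in-neighbor in it. An anchor is a nonempty supported set containing no pair of $\mathcal R$.*
- *Two distinct vertices are linked if there are arcs between them in both directions. The components of a vertex set $U$ are the connected components of the graph of links on $U$.*
- *A component of $U$ is anchored if one of its vertices has an in-neighbor in an anchor contained in $U$. Otherwise it is free.*
- *$U$ is admissible if all its components are anchored.*

A directed cycle is *unprotected* if its vertex set contains no pair of $\mathcal R$. Cycles of length two are included. The vertex set of an unprotected cycle is an anchor, and every anchor contains an unprotected cycle.

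The key lemma shows that free components are shielded.

**Lemma 2** *If $K$ is a free component of $U\subseteq T$, then $N\cup(T\setminus U)$ is an Mb of $K$.*

**Theorem 1 (Additivity of Mb and MB)** *The following statements hold.*

(i) *If every directed cycle of $\mathbb D$ contains a regular pair, not necessarily consecutive on the cycle, then $N$ is an Mb of $T$.*

(ii) *Let $M_i$ be the unique MB of $T_i$ for each $i$. Then $\mathbb D$ is symmetric, and every Mb of $T$ contains $N$. If every linked pair is regular, then $N$ is the unique MB of $T$.*

The global intersection property is known to reduce to its single-variable instances (Boege, 2025, Section 2). Theorem 1 identifies the pairs that matter for additivity, and it does not use the type-II condition. Corollary 1 below shows that its cycle condition is best possible.

**Remark 1** Theorem 1 also yields the two-set statements of Liu and Liu (2018). For target sets $A_1,A_2$ with union $T$, regard $A_1$ and $T\setminus A_1$ as two single variables. By weak union, each has $N$ together with the other as an Mb. The type-I condition for $T$ makes this pair regular, so $N$ is an Mb of $T$. The minimality argument for part (ii) applies to sets without change.

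### 3.2 The Exact Loss in the General Case

Let $T_i$ take values in $\{0,\dots,q_i-1\}$, where $q_i\ge2$, and put $\mathbf q=(q_1,\dots,q_k)$.

**Definition 3 (Admissible Code)** *A set $C$ of configurations of $T$ is an admissible code if, for any two of its words, the set of coordinates on which they differ is admissible. The largest size of an admissible code is denoted by $\alpha=\alpha(\mathbb D,\mathcal R,\mathbf q)$.*

This is our main result.

**Theorem 2 (Exact Additivity Loss)** *The following statements hold.*

(i) *For each value $n$ of $N$, there are at most $\alpha$ different conditional distributions $\mathbb P(W\mid T=t,N=n)$ with $\mathbb P(t,n)>0$. Consequently,*
$$\mathbb I(T;W\mid N)\le\log\alpha(\mathbb D,\mathcal R,\mathbf q).$$

(ii) *Let $\mathbb D$ be any loopless digraph on $T$, $\mathcal R$ any set of pairs, $\mathbf q$ any alphabet sizes, and $0<\delta<1$. There are a distribution and MBs $M_1,\dots,M_k$ with blanket digraph $\mathbb D$ such that all pairs of $\mathcal R$ are regular and*
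$$\mathbb I(T;W\mid N)\ge(1-\delta)\log\alpha(\mathbb D,\mathcal R,\mathbf q).$$
*If $\mathbb D$ is symmetric, each $M_i$ is the unique MB of $T_i$.*

Thus the worst-case loss is exactly $\log\alpha$. Requiring the individual Mbs to be minimal does not reduce it, nor does requiring unique MBs. The next corollary evaluates it in several cases.

**Corollary 1** *The following statements hold.*

(i) *$(\mathbb D,\mathcal R)$ guarantees additivity for all distributions if and only if there is no unprotected cycle.*

(ii) *Let all $q_i=q$. Let $\nu$ be the largest number of vertex-disjoint unprotected cycles, and $\tau$ the least number of targets meeting all unprotected cycles. Then $q^\nu\le\alpha\le q^\tau$.*

(iii) *Let all $q_i=q$, let $\mathbb D$ be symmetric, and let $G$ be the graph of links not in $\mathcal R$. Then $\nu$ is the matching number of $G$, and the worst-case loss lies between $\nu\log q$ and $2\nu\log q$. It equals $\nu\log q$ if $G$ is bipartite.*

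(iv) *If all $q_i=q$ and $\mathcal R=\emptyset$, the worst-case loss is $\operatorname{gn}(\mathbb D,q)\log q$.*

The combinatorial estimates in (ii) and (iii) extend the usual packing and covering bounds for storage codes (Mazumdar, 2015).

**Example 2** Let five four-valued targets have unique MBs, and let $\mathbb D$ be the undirected pentagon. Put an independent bit on each edge, and give each vertex its two incident bits. This is a storage code with 32 words. It is optimal because $\operatorname{gn}(\mathbb D)=5/2$ (Christofides and Markström, 2011).

With no assumption, the worst-case loss is therefore 5 bits, strictly between the bounds 4 and 6 of Corollary 1(ii). If $\mathcal R$ consists of one link, $G$ is a path on five vertices, and the worst-case loss is 4 bits. If $\mathcal R$ contains all five links, the loss is zero. ■

When additivity fails, Liu and Liu (2018) call $S\subseteq W$ a *Markov blanket supplementary* (MbS) if $N\cup S$ is an Mb of $T$. Their Theorem 4 shows that, with two targets, this can be checked on one of them. The following corollary extends that criterion to any number of targets.

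**Corollary 2** *Let $F\subseteq T$ meet every unprotected cycle. Then, for every $S\subseteq W$,*
$$\mathbb I(T;W\setminus S\mid N\cup S)=\mathbb I(F;W\setminus S\mid N\cup S).$$
*In particular, $S$ is an MbS if and only if $F\perp W\setminus S\mid N\cup S$.*

### 3.3 Approximate Markov Blankets

We now allow the sets $M_i\subseteq V-T_i$ to be arbitrary. The next bound also replaces the alphabet size by the actual dependence among the targets.

**Theorem 3 (Approximate Additivity)** *Suppose that, for every $i$,*
$$\mathbb I(T_i;V\setminus M_i\setminus\{T_i\}\mid M_i)\le\varepsilon_i\qquad\text{and}\qquad\mathbb I(T_i;B_i\mid N)\le c.\tag{2}$$
*Then*
$$\mathbb I(T;W\mid N)\le\sum_{i=1}^k\varepsilon_i+c\cdot\operatorname{gn}(\mathbb D).\tag{3}$$
*For every loopless $\mathbb D$ and all $\varepsilon_i,c\ge0$, the right side of (3) is the supremum of the loss under (2), taken over all finite alphabets. If all $\varepsilon_i$ and $c$ are positive, the supremum over strictly positive distributions is the same.*

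Strictly positive distributions satisfy the global intersection property. So once the Mbs are inexact, even that property gives no worst-case improvement. Kenig (2023) identified this instability of intersection; Theorem 3 gives its exact size for additivity.

## 4. Concluding Remarks

We have replaced the additivity theorem for multiple targets by an exact formula for the worst-case loss, of which additivity is the zero case. We end with three remarks.

(i) Lemma 2 and Theorem 1 use only (1) and the four universal CI properties. They therefore hold for continuous and mixed variables as well. Our proofs of Theorems 2 and 3 use finite alphabets.

(ii) Evaluating the formulas in general includes evaluating guessing numbers. Baber et al. (2014) exhibited a ten-vertex undirected graph whose asymptotic guessing number is strictly below the bound given by Shannon's inequalities. By Theorem 3, that number is also the optimal constant in an additivity inequality.

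(iii) Regularity of a pair is a statement about many CI relations, and we have not studied how to test it. The bound with $\mathcal R=\emptyset$ needs only the individual Mbs and the alphabet sizes.

## Appendix A. Proofs

We use three direct consequences of Definition 2.

- **(F1)** If $K$ is a free component of $U$ and $U'\subseteq U$, then $K\cap U'$ is a union of free components of $U'$. Indeed, shrinking $U$ creates no new links or anchors.
- **(F2)** Admissible sets are supported, and a union of admissible sets is admissible. Indeed, a vertex of an admissible set either has a link in the set or forms an anchored component by itself. Each component of a union contains a component of one of the sets.
- **(F3)** Every anchor $L$ is admissible. If $Q$ is connected by links and one of its vertices has an in-neighbor in $L$, then $L\cup Q$ is admissible. Indeed, each component of $L\cup Q$ meets $L$ or contains $Q$.

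### Proof of Lemma 1

Part (i) is weak union.

For (ii), put $Q=V\setminus(X_1\cup X_2\cup Y)$. We have $X_1\perp X_2\cup Q\mid Y$ and $X_2\perp Q\mid Y\cup X_1$. Contracting the second statement with $X_2\perp X_1\mid Y$ gives $X_2\perp X_1\cup Q\mid Y$. Contracting it with $Q\perp X_1\mid Y$ gives $Q\perp X_1\cup X_2\mid Y$. The last claim follows by using (i).

For (iii), decomposition gives both premises of (1), so $X\perp\{a,b\}\mid Y$. By (i), $Y+a+b$ is an Mb of $X$. Contraction completes the proof. ■

### Proof of Lemma 2

Write $Y_U=N\cup(T\setminus U)$. We first record an observation.

**(O)** *Suppose $A\subseteq U$ contains no directed cycle and contains every in-neighbor in $U$ of each of its members. Then $Y_U$ is an Mb of each member of $A$.*

To see this, list $A$ in topological order $v_1,\dots,v_r$. The given Mb of $v_j$ lies in $Y_U\cup\{v_1,\dots,v_{j-1}\}$. By Lemma 1(i), (ii) and induction on $j$, $Y_U$ is an Mb of $v_j$ and of $\{v_1,\dots,v_j\}$.

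We now prove the lemma by induction on $|U|$, writing $Y=Y_U$. The base case $|U|=1$ falls under Case 3(b), which does not use the induction hypothesis.

*Case 1: $|K|\ge2$.* Choose linked $a,b\in K$. Then $\{a,b\}\in\mathcal R$, since otherwise this pair would be an anchor and $K$ would be anchored. By (F1), the induction hypothesis for $U-a$, and Lemma 1(ii), $Y+a$ is an Mb of $K-a$.

Put $X=(U\setminus K)\cup W$, so that $X,K,Y$ partition $V$. By symmetry, $Y+a$ is an Mb of $X$. The same holds for $Y+b$. Lemma 1(iii) gives $X\perp K\mid Y$, as required.

*Case 2: $K=\{v\}$ and $U-v$ contains a pair $\{a,b\}\in\mathcal R$.* By (F1) and induction, $Y+a$ and $Y+b$ are Mbs of $v$. Apply Lemma 1(iii).

*Case 3: $K=\{v\}$ and $U-v$ contains no pair of $\mathcal R$.* Let $A$ be the set of vertices of $U-v$ from which $v$ can be reached by a directed path inside $U$. Then $A+v$ contains every in-neighbor in $U$ of each of its members.

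The set $A$ contains no directed cycle. Otherwise, take such a cycle together with a directed path in $U$ from it to $v$, and delete $v$. The resulting subset of $U-v$ is an anchor containing an in-neighbor of $v$, although $K$ is free. There are two subcases.

(a) *Some $u\in A$ has $\{u,v\}\in\mathcal R$.* By (O) applied to $A\subseteq U-v$, the set $Y+v$ is an Mb of $u$. By (F1) and induction, $Y+u$ is an Mb of $v$. With $X=V\setminus(Y+u+v)$, regularity gives $X\perp\{u,v\}\mid Y$, and hence $v\perp X\mid Y$.

Since $\{v\}$ is a component, $u$ and $v$ are not linked. One of them therefore lies outside the given Mb of the other, and Lemma 1(i) gives $v\perp u\mid X\cup Y$. By contraction, $v\perp X+u\mid Y$.

(b) *There is no such $u$.* Then $A+v$ contains no pair of $\mathcal R$. A directed cycle in $A+v$ would pass through $v$, and so would be an anchor containing an in-neighbor of $v$. Hence $A+v$ has no directed cycle, and (O) applies to it. ■

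### Proof of Theorem 1

(i) Let $\mathcal R$ consist of all regular pairs. There is no unprotected cycle, hence no anchor, so every component of $T$ is free. By Lemma 2, $N$ is an Mb of each component. By Lemma 1(ii), it is an Mb of $T$.

(ii) Every Mb contains an MB, so every Mb of $T_i$ contains $M_i$. Thus $x\in M_i$ if and only if $T_i$ and $x$ are dependent given all other variables; this description is also in Wang and Wang (2017). It is symmetric in the two variables, so $\mathbb D$ is symmetric.

If $M$ is an Mb of $T$, weak union shows that $M\cup(T-T_i)$ is an Mb of $T_i$. Hence $M_i\setminus T\subseteq M$ for all $i$, that is, $N\subseteq M$.

Finally, consecutive vertices of a cycle in a symmetric digraph are linked. If all linked pairs are regular, $N$ is an Mb by (i). Being contained in every Mb, it is the unique MB. ■

### Proof of Theorem 2(i)

Fix $n$. For each $t$ with $\mathbb P(t,n)>0$, let $\varphi(t)$ be the distribution $\mathbb P(W\mid t,n)$. Group these configurations by the value of $\varphi$, and let $C$ consist of the lexicographically largest member of each group. We show that $C$ is an admissible code.

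Suppose that $t,t'\in C$ differ exactly on $U$, and that $U$ has a free component $K$. Let $T_i$ be the member of $K$ with the smallest index. By symmetry, assume $t'_i>t_i$. Let $s$ agree with $t'$ on $K$ and with $t$ elsewhere. Then $s$ is lexicographically larger than $t$.

Put $y=(n,t_{T\setminus U})=(n,t'_{T\setminus U})$. By Lemma 2, for every value $w$ of $W$,
$$\mathbb P(t_U,w\mid y)=\mathbb P(t_K\mid y)\,\mathbb P(t_{U\setminus K},w\mid y),$$
$$\mathbb P(s_U,w\mid y)=\mathbb P(t'_K\mid y)\,\mathbb P(t_{U\setminus K},w\mid y).$$
Both $\mathbb P(t_K\mid y)$ and $\mathbb P(t'_K\mid y)$ are positive. Hence $\mathbb P(s,n)>0$ and $\varphi(s)=\varphi(t)$, contradicting the choice of $t$. Thus $|C|\le\alpha$.

Given $N=n$, the distribution of $W$ depends on $T$ only through $\varphi(T)$. Therefore
$$\mathbb I(T;W\mid N=n)=\mathbb I(\varphi(T);W\mid N=n)\le\log|C|\le\log\alpha .$$
Averaging over $n$ completes the proof. ■

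The second part of Theorem 2 needs a combinatorial lemma. For a digraph, possibly with loops, let $\mathcal U$ consist of the nonempty admissible sets and the link-connected sets with at least two vertices. Every member of $\mathcal U$ is supported.

**Lemma 3** *Let $\{a,b\}\in\mathcal R$ and $x\notin\{a,b\}$. If $U\in\mathcal U$ contains $x$ and meets $\{a,b\}$, then some $U'\in\mathcal U$ with $U'\subseteq U$ contains $x$ and exactly one of $a,b$.*

**Proof** We may assume that $a,b\in U$. Let $K$ be the component of $x$ in $U$. If $K$ meets $\{a,b\}$, take for $U'$ a shortest link path in $U$ from $x$ to $\{a,b\}$.

Otherwise $U$ is not link-connected, so it is admissible. Choose an anchor $L\subseteq U$ containing an in-neighbor of a vertex of $K$. By (F3), $K\cup L$ is admissible. It contains $x$ and at most one of $a,b$. If it contains one, we are done. If not, by (F2) it suffices to find an admissible subset of $U$ containing exactly one of $a,b$, and to add it to $K\cup L$.

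The component of $a$ has a vertex $u$ with an in-neighbor in an anchor $L'\subseteq U$. If $L'$ meets $\{a,b\}$, it is the required subset. Otherwise, let $Q$ be a shortest link path in $U$ from $u$ to $\{a,b\}$, possibly a single vertex. By (F3), $L'\cup Q$ is the required subset. ■

### Proof of Theorem 2(ii)

The uniform distribution on an optimal code gives the required loss, but it may violate regularity and minimality. We restore both by mixing in rare states. Distributions with two configurations, as used below, are a standard tool for CI implication (Geiger and Pearl, 1993; Kenig and Suciu, 2022).

*Construction.* Let $C$ be an admissible code of size $\alpha$. Introduce binary variables $E_1,\dots,E_k$ and a variable $W_0$ with values in $\{0,\dots,\alpha\}$. Put $\Omega=T\cup\{E_1,\dots,E_k,W_0\}$.

Extend $\mathbb D$ to $\Omega$ by adding a loop at each new vertex and the arcs $E_i\to T_i$. Keep $\mathcal R$ unchanged, and form $\mathcal U$ in the extended digraph. The sets $\{W_0\}$ and $\{E_i,T_i\}$ are anchors, and admissible subsets of $T$ remain admissible.

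Let $V=\Omega+Z$, where the variable $Z$ selects one of the following states.

- The *code state*: $T$ is uniform on $C$, $W_0$ is the index of $T$ in $C$, and all $E_i$ are zero.
- A *coin state* for each $U\in\mathcal U$: all variables in $U$ equal one fair bit, and the rest of $\Omega$ is zero.
- A *point state* for each configuration of $\Omega$, in which that configuration is certain.

The code state has probability $1-\delta$, and the other states share the remaining probability equally.

Call $U$ a *difference set* of a state if two distinct configurations possible in that state differ exactly on $U$. The construction has the following property.

**(D)** *If $U_1,U_2$ are difference sets of the same state, possibly equal, then $U_1\cup U_2\in\mathcal U$.*

This is immediate for coin and point states. In the code state, each difference set is the union of $\{W_0\}$ and an admissible subset of $T$, so (F2) applies.

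*The MBs.* Put $M_i=B_i+E_i+Z$, where $B_i$ is the set of in-neighbors of $T_i$ in $\mathbb D$. By (D), all difference sets are supported. Hence $T_i$ is a function of $M_i$. It follows that a subset of $V-T_i$ is an Mb of $T_i$ exactly when it determines $T_i$. In particular, $M_i$ is an Mb.

Two point states differing only in $T_i$ show that every Mb of $T_i$ contains $Z$. The coin state of $\{E_i,T_i\}$ shows that every Mb contains $E_i$. For $T_j\in B_i$, the set $\{E_j,T_j,T_i\}$ is admissible by (F3), and its coin state shows that $M_i-T_j$ does not determine $T_i$. So $M_i$ is an MB.

If $\mathbb D$ is symmetric, then $\{T_i,T_j\}\in\mathcal U$ for each $T_j\in B_i$. Its coin state shows that every Mb of $T_i$ contains $T_j$. So in this case $M_i$ is the unique MB.

*Regularity.* Let $\{a,b\}\in\mathcal R$, and suppose that $X,Y$ satisfy the premises of (1).

If $Z\notin Y$, the point states make the distribution of $Y+a+b$ strictly positive. The premises say that $\mathbb P(X\mid a,b,Y)$ is unchanged when the value of $a$ alone, or of $b$ alone, is changed. So it depends only on $Y$, as required.

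Now let $Z\in Y$, and put $Y'=Y-Z$. No $U\in\mathcal U$ can avoid $Y'$, meet $X$, and contain exactly one of $a,b$. Indeed, suppose that such a $U$ contains $a$. In its coin state, $Y'$ and $b$ are constant, while $a$ is a fair bit equal to a member of $X$. This contradicts $X\perp a\mid Y+b$. The case of $b$ is symmetric. By Lemma 3,
$$\text{no }U\in\mathcal U\text{ avoids }Y'\text{ and meets both }X\text{ and }\{a,b\}.\tag{4}$$

Fix a state, and suppose that neither $X$ nor $(a,b)$ is a function of $Y'$ in it. Then the state has difference sets $U_1,U_2$ avoiding $Y'$, with $U_1$ meeting $X$ and $U_2$ meeting $\{a,b\}$. By (D), their union contradicts (4). So in every state one of $X$ and $(a,b)$ is a function of $Y'$. This gives $X\perp\{a,b\}\mid Y'+Z$.

*The loss.* We have $N=\{E_1,\dots,E_k,Z\}$ and $W=\{W_0\}$. The code state contributes $(1-\delta)\log\alpha$ to $\mathbb I(T;W\mid N)$, and the other contributions are nonnegative. ■

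### Proof of Corollary 1

(i) Sufficiency is Theorem 1(i). Conversely, the zero word and the indicator word of an unprotected cycle form an admissible code. Then $\alpha\ge2$, and Theorem 2(ii) gives a positive loss.

(ii) Take $\nu$ disjoint unprotected cycles. Consider the $q^\nu$ words that are constant on each cycle and zero elsewhere. By (F2) and (F3), they form an admissible code.

For the upper bound, every nonempty admissible set contains an anchor, and hence an unprotected cycle. So distinct words of an admissible code differ somewhere on any set meeting all unprotected cycles.

(iii) Each edge of $G$ is an unprotected cycle of length two, and each unprotected cycle contains an edge of $G$. Thus $\nu$ and $\tau$ are the matching number and vertex cover number of $G$. We always have $\tau\le2\nu$, and Kőnig's theorem gives $\tau=\nu$ for bipartite graphs.

(iv) When $\mathcal R=\emptyset$, every nonempty supported set is an anchor. By (F2) and (F3), the admissible sets are exactly the supported sets. Hence the admissible codes are exactly the storage codes. ■

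### Proof of Corollary 2

The set $T\setminus F$ contains no anchor, so all its components are free. Lemma 2 and Lemma 1(ii) give $T\setminus F\perp W\mid N\cup F$. By weak union,
$$\mathbb I(T\setminus F;W\setminus S\mid N\cup S\cup F)=0.$$
The chain rule gives the stated identity. ■

### Proof of Theorem 3

*Step 1: reduction to the targets.* Put
$$h_i=\mathbb H(T_i\mid B_i\cup N),\qquad J=\mathbb H(T\mid N)-\sum_i h_i .$$
Since $M_i\subseteq B_i\cup N$, condition (2) gives
$$\mathbb H(T_i\mid V-T_i)\ge\mathbb H(T_i\mid M_i)-\varepsilon_i\ge h_i-\varepsilon_i .$$
By the chain rule, $\mathbb H(T\mid N\cup W)\ge\sum_i\mathbb H(T_i\mid V-T_i)$. Hence $\mathbb I(T;W\mid N)\le J+\sum_i\varepsilon_i$. It remains to prove, for every distribution of $(T,N)$, that
$$J\le c_0\operatorname{gn}(\mathbb D),\qquad\text{where }c_0=\max_i\mathbb I(T_i;B_i\mid N).\tag{5}$$

*Step 2: extracting a storage code.* We use random binning, as in Slepian and Wolf (1973). We then fix the bins, much as a storage code is obtained from an index code (Mazumdar, 2015, Lemma 3).

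Both sides of (5) are continuous in the distribution, so we may assume that all probabilities are rational. Let $m$ tend to infinity through multiples of a common denominator. Fix a sequence $\bar n$ of length $m$ whose empirical distribution is that of $N$. Define the following sets.

- $\mathcal S$ consists of the tuples $s=(s_1,\dots,s_k)$ of length-$m$ sequences for which $(s,\bar n)$ has the empirical distribution of $(T,N)$.
- $\mathcal S_i$ consists of the sequences $s_i$ for which $(s_i,\bar n)$ has the empirical distribution of $(T_i,N)$.
- For $s\in\mathcal S$, the list $\mathcal L_i(s)$ consists of the sequences $s'_i$ for which $(s'_i,s_{B_i},\bar n)$ has the empirical distribution of $(T_i,B_i,N)$.

Then $s_i\in\mathcal L_i(s)\subseteq\mathcal S_i$, and $\ell_i=|\mathcal L_i(s)|$ does not depend on $s$. These cardinalities are products of multinomial coefficients. The standard estimates (Csiszár and Körner, 2011, Chapter 2) give
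$$|\mathcal S|=2^{m\mathbb H(T\mid N)+o(m)},\qquad|\mathcal S_i|=2^{m\mathbb H(T_i\mid N)+o(m)},\qquad\ell_i=2^{mh_i+o(m)} .$$

Color the elements of each $\mathcal S_i$ independently and uniformly with $4k\ell_i$ colors. Call $s\in\mathcal S$ *good* if, for every $i$:

(a) no other member of $\mathcal L_i(s)$ has the color of $s_i$;

(b) at most $|\mathcal S_i|/\ell_i$ other members of $\mathcal S_i$ have the color of $s_i$.

Each of these $2k$ conditions fails with probability at most $1/(4k)$, by the union bound for (a) and Markov's inequality for (b). Hence some coloring makes at least half of $\mathcal S$ good. For this coloring, some color vector is shared by a set $C$ of good tuples with
$$|C|\ge\frac{|\mathcal S|}{2\prod_i(4k\ell_i)}=2^{mJ+o(m)} .$$

If $s,s'\in C$ agree on $B_i$, then $s'_i\in\mathcal L_i(s)$, so (a) gives $s'_i=s_i$. By (b), each coordinate takes at most
$$q_m=1+\max_i\big\lceil|\mathcal S_i|/\ell_i\big\rceil=2^{mc_0+o(m)}$$
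values on $C$. After relabeling the symbols, $C$ is a storage code over an alphabet of size $q_m\ge2$. Thus $\log|C|\le\operatorname{gn}(\mathbb D)\log q_m$. Dividing by $m$ and taking the limit proves (5), and hence (3).

*Step 3: sharpness.* Given $\eta>0$, choose a $q$-ary storage code $C$ with $\log_q|C|\ge\operatorname{gn}(\mathbb D)-\eta$. Products of storage codes are storage codes, so we may assume $\log q\ge c$.

Let $Z$ be binary with $\mathbb P(Z=1)=c/\log q$. Let $T'$ be uniform on $C$ if $Z=1$, and constant otherwise. Let $T''_1,\dots,T''_k$ be independent of each other and of $(T',Z)$, with $\mathbb H(T''_i)=\varepsilon_i$. Put $T_i=(T'_i,T''_i)$, let $W_0$ be a copy of $T$, and take $V=T+Z+W_0$ and $M_i=B_i+Z$.

Since $M_i$ determines $T'_i$, the first quantity in (2) equals $\mathbb H(T_i\mid M_i)=\varepsilon_i$. The second is at most $\mathbb H(T'_i\mid Z)\le c$. The loss is
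$$\mathbb H(T\mid Z)=\sum_i\varepsilon_i+c\log_q|C|\ge\sum_i\varepsilon_i+c\,(\operatorname{gn}(\mathbb D)-\eta).$$

Finally, suppose that all parameters are positive. Apply the construction with slightly smaller parameters, and mix the result with a sufficiently small multiple of the uniform distribution. By continuity, the resulting strictly positive distribution satisfies (2), and its loss is arbitrarily close to the right side of (3). ■

## Appendix B. Used Acronyms

| Acronym | Meaning |
|---|---|
| BN | Bayesian network |
| CI | conditional independence |
| Mb | Markov blanket |
| MB | Markov boundary |
| MbS | Markov blanket supplementary |
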